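# Adaptive Control of Unknown Positive Linear Systems with Square-Root Regret under Bounded Oblivious Inflows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study positive linear systems with linear cost and input constraint $|u|\le Ex$. The dynamics and cost weights are unknown, the state and incurred cost are measured, and no stabilizing controller is given. The disturbance is an arbitrary bounded nonnegative sequence that is not measured and does not react to the controller. For stabilizable plants with strictly positive stage cost, we construct a randomized controller whose cost exceeds that of the best input sequence in hindsight by $\tilde O(\sqrt{1+W})$, where $W$ is the total inflow so far. Given bounds on the disturbance and on the solution of the known-model Bellman equation, this holds with high probability for all horizons, with a coefficient polynomial in the dimensions and an additive exponential start-up term. Consequently, one controller achieves every $\ell_1$-gain above the known-model optimum of the true plant, up to a constant offset. Lower bounds show that the square-root rate and an exponential start-up term are unavoidable, and that regret can be linear if the controller is deterministic or the disturbance reacts to the state.

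## 1 Introduction

An adaptive controller pays for not knowing its plant. Under stochastic disturbances, the payment is usually a vanishing fraction of the total cost. Under worst-case disturbances this need not be so, because a disturbance can make one plant imitate another indefinitely.

Minimax adaptive control [1, 2, 3] measures the payment by the smallest gain that can be guaranteed over a set of models. Exact solutions are known for some quadratic problems, and randomized inputs play a role in them [4, 5].

Positive systems describe the flow of material, jobs or populations through a network. With linear costs and constraints, their Bellman equation has a linear solution [6], also in the presence of adversarial inflows [7]. Bencherki and Rantzer [8] recently brought minimax adaptive control to this class. They certify a finite $\ell_1$-gain for finite model sets satisfying certain inequalities, without an initial stabilizing controller. Their gain is in general larger than the known-model gain, and their controller stores one history variable per model. They leave open the treatment of a continuum of models, of unknown costs, and of optimal exploration.

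Positive systems have a property that suggests asking for more than a finite gain. Up to a bounded end effect, the known-model feedback is optimal for *every* disturbance sequence, even among controllers that see the future. We ask whether this property survives when the model is unknown. For bounded inflows that do not react to the controller, it survives up to a square-root term.

### 1.1 Contributions

*(C1). Square-root regret against the hindsight optimum.* For bounded, nonnegative, nonreactive disturbances, Theorem 1 bounds the excess cost over the best admissible input sequence. No controllability, excitation or initial stabilizing controller is required.

*(C2). No loss of gain from adaptation.* For these disturbances, the controller achieves with high probability every gain above the known-model optimum (Corollary 1). A version that knows only $E$ has asymptotic competitive ratio one for every stabilizable plant with strictly positive stage cost (Theorem 2).

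*(C3). Model-independent history variables.* The controller handles a continuum of models and unknown cost weights. It compares $2m$ feedback laws at a time, where $m$ is the number of inputs. It explores by switching between them and letting one input switch a step late.

*(C4). Lower bounds.* Theorem 3 shows that the rate is optimal up to logarithms, and that randomization, nonreactive disturbances and an exponential start-up term are each needed.

### 1.2 Organisation

Section 2 states the problem and relates it to earlier work. Section 3 introduces the history variables, and Section 4 the controller. Section 5 contains the main results, and Section 6 concludes. Lemmas and proofs are in Appendices A and B.

### 1.3 Notation and Preliminaries

Inequalities and absolute values are taken entry by entry. We write $\|\cdot\|$ for the $\ell_1$-norm, $\mathbf 1$ for the vector of ones, and $[K]_l$ for row $l$ of $K$. We set $\operatorname{sgn}0=1$. The state and input dimensions are $n$ and $m$, and $d:=n+2m$.

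## 2 Problem formulation

### 2.1 Positive system class

Consider
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad |u_t|\le Ex_t,\qquad \ell_t=\ell(x_t,u_t):=s^\top x_t+r^\top u_t .
$$
The matrix $E\in\mathbb R_+^{m\times n}$ is known. By scaling $u$, we take its column sums to be at most one. A pair $(x,u)$ is *admissible* if $x\ge0$ and $|u|\le Ex$.

**Definition 1 (Model set).** For an integer $g\ge2$, let $\Theta:=[1,g]^n\times[-g,g]^m$. The set $\mathcal M_g$ consists of all $(A,B,s,r)$ such that $A\ge|B|E$, $s-E^\top|r|\ge\mathbf 1$, and
$$
p=s+A^\top p-E^\top|q|,\qquad q=r+B^\top p \tag{2.1}
$$
has a solution $\theta_\star=(p_\star,q_\star)\in\Theta$.

**Remark 1.** Suppose $A\ge|B|E$ and $s>E^\top|r|$. By [6], equation (2.1) has a solution with $p\ge0$ if and only if the undisturbed optimal cost is finite for all initial states. We then call the plant *stabilizable*. Such a solution satisfies $p\ge s-E^\top|r|$. After scaling the cost, every stabilizable plant therefore lies in some $\mathcal M_g$. The matrix $A$ may be unstable.

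**Assumption 1 (Bounded oblivious inflows).** The vectors $x_0,w_0,w_1,\dots$ are nonnegative, have norm at most one, and are fixed before the controller draws its random numbers.

The sequence may be chosen with knowledge of the plant and the algorithm. Random inflows independent of the controller's draws are covered by conditioning. The total inflow is
$$
W_T:=\|x_0\|+\sum_{t<T}\|w_t\|\le T+1 .
$$

### 2.2 An adaptive control problem with a hindsight benchmark

For $\theta=(p,q)\in\Theta$, define
$$
a_\theta(x,u):=q^\top u+|q|^\top Ex,\qquad K_\theta:=-\operatorname{diag}(\operatorname{sgn}q)E .
$$
Then $a_\theta(x,K_\theta x)=0$. With $a_\star:=a_{\theta_\star}$, equation (2.1) says that
$$
\ell(x,u)+p_\star^\top(Ax+Bu)=p_\star^\top x+a_\star(x,u). \tag{2.2}
$$
For admissible pairs, $Ax+Bu\ge0$ and
$$
0\le a_\theta(x,u)\le2g\|x\|,\qquad \|x\|\le\ell(x,u)\le3g\|x\|,\qquad \|Ax+Bu\|\le3g\|x\|. \tag{2.3}
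$$
Let $J_T:=\sum_{t<T}\ell_t$, and define the *regret* $R_T:=\sum_{t<T}a_\star(x_t,u_t)$. Summing (2.2) gives
$$
J_T+p_\star^\top x_T=p_\star^\top\Big(x_0+\sum_{t<T}w_t\Big)+R_T. \tag{2.4}
$$
Let $J_T^\ast$ be the least value of $J_T$ over all admissible input sequences, chosen with full knowledge of the plant and the disturbances. By (2.4) and Lemma 1,
$$
R_T-p_\star^\top x_T\le J_T-J_T^\ast\le R_T+g^2. \tag{2.5}
$$

**Problem 1.** Given $E$ and $g$, find a randomized policy, using current and past states and past incurred costs, that makes $R_T$ small compared with $W_T$ for every plant in $\mathcal M_g$ and every sequence satisfying Assumption 1.

### 2.3 Connections to existing formulations and methods

*(i) Positive systems.* The guarantee in [8] covers signed, unbounded and reactive disturbances. We treat a smaller disturbance class and a larger model class, and obtain a stronger conclusion. Theorem 3 shows that this conclusion is false for their disturbance class. The adaptive controller of [9] uses a data-driven form of (2.1) and is analyzed under excitation conditions.

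*(ii) Nonstochastic control.* For unknown controllable plants with adversarial disturbances and convex costs, [10, 11] obtain regret $\tilde O(T^{2/3})$ against a class of linear policies. Chen and Hazan [11] need no stabilizing controller and show that an exponential start-up cost is necessary. The rate $\sqrt T$ is known for strongly convex costs [12] and for stochastic noise [13]. These works allow changing costs, but use unconstrained probing inputs. Here the cost is linear, the noise is adversarial, and input $l$ can be probed only in proportion to $[E]_lx$.

*(iii) Methods.* We borrow several ideas:

- Discarding a controller when its Lyapunov inequality fails goes back to [14].
- Eliminating value functions by averaged Bellman residuals, with a volume argument, is due to [15]; see also [16].
- Centered random actions cancel adversarial offsets in semiparametric bandits [17, 18].
- Our choice of a few extreme hypotheses is related to barycentric spanners [19].

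The remaining difficulty is that the state cannot be reset. Frequent switching is needed for statistical power, but each switch may leave a costly transient. The main new step, Lemma 5, uses positivity to show that costly transients produce detectable residuals.

## 3 Reformulated problem via randomized historical data

**Bellman residuals.** We call $\theta=(p,q)\in\Theta$ a *hypothesis*. Its residual
$$
e_t(\theta):=\ell_t+p^\top(x_{t+1}-x_t)-a_\theta(x_t,u_t)=\ell_t+\phi(\theta)^\top\zeta_t
$$
is computable from data. Here $\phi(\theta):=(p,q,|q|)\in\mathbb R^d$ and $\zeta_t:=(x_{t+1}-x_t,-u_t,-Ex_t)$. By (2.2),
$$
e_t(\theta_\star)=p_\star^\top w_t. \tag{3.1}
$$
Thus the residual of the true hypothesis does not depend on the inputs. This is the property we test.

**Extreme hypotheses.** Let $\mathcal C\subseteq\Theta$ be compact and nonempty. For each $l$, choose a maximizer and a minimizer of $q_l$ over $\mathcal C$. Call these $\theta_1,\dots,\theta_{2m}$, with associated $p_h,a_h,K_h$. With $y=Ex$,
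$$
a_\theta(x,u)=\sum_l\big(\max\{q_l,0\}(y_l+u_l)+\max\{-q_l,0\}(y_l-u_l)\big).
$$
For admissible pairs, each of the $2m$ terms is nonnegative and is maximized over $\mathcal C$ by one of the chosen hypotheses. Hence
$$
\theta_\star\in\mathcal C\quad\Longrightarrow\quad a_\star(x,u)\le\sum_{h=1}^{2m}a_h(x,u). \tag{3.2}
$$

**Switching schedule.** Fix an integer $H\ge2$. Each time is either *free* or *locked*, and has a current index. The first time is free, with index $1$. At a free time $t$ with index $i$, the schedule uses fresh random numbers as follows.

- With probability $1-1/H$, apply $u_t=K_ix_t$. Time $t+1$ is free, with index $i$.
- With probability $1/H$, make a *switch*. Draw $j\in\{1,\dots,2m\}$, $l\in\{1,\dots,m\}$ and $\xi_t\in\{-1,1\}$ uniformly and independently. Apply $K_j$, except that input $l$ still uses $[K_i]_l$ if $\xi_t=1$. Times $t+1,\dots,t+H-1$ are locked, have index $j$, and use $K_j$. Time $t+H$ is free, with index $j$.

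Such a switch has *type* $(i,j,l)$. The case $j=i$ is allowed.

**History variables.** For each type and each lag $0\le k<2H$, put
$$
Y_t^{ijlk}(\theta):=\xi_t\,e_{t+k}(\theta)
$$
if a switch of type $(i,j,l)$ occurs at $t$ and no switch occurs at $t+1,\dots,t+k$. Otherwise put $Y_t^{ijlk}(\theta):=0$.

Let $Z^{ijlk}(\theta)$ be the sum of the terms $Y_t^{ijlk}(\theta)$ for which step $t+k$ has been completed. It is affine in $\phi(\theta)$, so $d+1$ running sums represent it for all hypotheses at once.

## 4 An explicit adaptive controller

Fix $\delta\in(0,1/2]$. For $S\ge1$, let $N_S$ be the least positive integer $N$ with
$$
2^N>\big(1+2N(18g^2dS)^2\big)^d .
$$
Then $N_1\le N_S=O(d\log(dgS))$. Set $b:=g+2g\sqrt{2N_1}$. For each *level* $S\in\{2,4,8,\dots\}$, set
$$
H:=4mg^2\log_2S,\qquad \Lambda:=\log\frac{600m^4H^2N_SS}{\delta},
$$
$$
\eta:=13gH\Lambda\sqrt S,\qquad \eta':=\eta\big(1+2\sqrt{2N_S}\big).
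$$

At every step other than a switch, the controller applies $K_\theta$ for a current hypothesis $\theta$. That step raises an *alarm* if
$$
e_t(\theta)>b+\tfrac12\|x_t\| .
$$
An alarm adds the constraint $|e_t(\cdot)|\le g$ to $\mathcal C$.

**Algorithm 1.** Start with $\mathcal C=\Theta$ and repeat the following steps.

1. *Recovery.* While $\|x_t\|>4b$, choose $\theta\in\mathcal C$ and apply $K_\theta$ until the state has norm at most $4b$ or an alarm occurs.
2. *Selection.* Let $S$ be the least level with $S\ge\sum_{k\le t}\|x_k\|$. Choose extreme hypotheses $\theta_1,\dots,\theta_{2m}$ in $\mathcal C$, and reset the history variables.
3. *Epoch.* Start the switching schedule. After each step, check the following conditions in order, and end the epoch at the first one that holds.
   - An alarm has occurred.
   - Some history variable $Z$ and some $h$ satisfy $|Z(\theta_h)|>\eta'$. In this case add the constraint $|Z(\cdot)|\le\eta$ to $\mathcal C$. We call this a *cut*.
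   - The sum of the norms of all states observed since time zero exceeds $S$.

Choices of hypotheses follow any fixed rule. If $\mathcal C$ becomes empty, all cuts are dropped. If it is still empty, which cannot happen under our assumptions, the input is zero thereafter.

**Remark 2.** Step 2 solves $2m$ mixed-integer linear programs, each with $m$ binary variables for the signs of $q$. We do not claim polynomial running time. For a finite model set, $\mathcal C$ can be initialized with the corresponding solutions of (2.1), and Step 2 becomes a search through a list.

## 5 Performance guarantees and their limits

### 5.1 Regret and $\ell_1$-gain

**Theorem 1.** *There is an absolute constant $c$ such that, with $\Gamma:=g^{\,c\,d\log(dg)}$, Algorithm 1 has the following properties for every plant in $\mathcal M_g$.*

*(i) For every sequence satisfying Assumption 1, with probability at least $1-\delta$,*
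$$
R_T\le\Gamma+\Big(dg\log\frac{2+W_T}{\delta}\Big)^{c}\sqrt{1+W_T}\qquad\text{for all }T. \tag{5.1}
$$
*The same bound, increased by $g^2$, holds for $J_T-J_T^\ast$.*

*(ii) For every outcome of the random draws, $\sup_t\|x_t\|\le\Gamma$. This part requires only $\|x_0\|\le1$, $\|w_t\|\le1$ and nonnegative states. The disturbance may be signed and reactive.*

*Proof.* See Appendix B.1.

**Corollary 1 (Known-model gain).** *On the event in Theorem 1(i), every vector $\gamma>p_\star$ satisfies*
$$
\sup_T\sum_{t<T}\big(s^\top x_t+r^\top u_t-\gamma^\top w_t\big)\le C,
$$
*where $C$ depends only on $d,g,\delta$ and the least entry of $\gamma-p_\star$. If some entry of $\gamma$ is below that of $p_\star$, no controller has such a bound, even if it knows the plant.*

*Proof.* See Appendix B.2.

**Example 1.** Let $x_{t+1}=a(x_t\pm u_t)+w_t$, with $a>0$, $|u_t|\le x_t$ and $\ell_t=x_t$. The known-model gain is $1$. For its larger disturbance class, [8] certifies the gain $\max\{1+2a,4a\}$. Under Assumption 1, Corollary 1 gives every gain above $1$, for every $a$.

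The prior bounds can be removed if only the rate is of interest.

**Theorem 2.** *There is a randomized controller, depending only on $E$, with the following property. Let $A\ge|B|E$ and $s>E^\top|r|$, and let the plant be stabilizable. Let $x_0\ge0$, and let $w$ be any fixed bounded nonnegative sequence. Then, for an absolute constant $c'$, almost surely*
$$
\sup_T\frac{J_T-J_T^\ast}{\sqrt{1+W_T}\,\log^{c'}(2+W_T)}<\infty .
$$
*In particular, $J_T/J_T^\ast\to1$ almost surely whenever $W_T\to\infty$.*

*Proof.* See Appendix B.3.

### 5.2 Adversary policies and lower bounds

**Theorem 3.** *For each statement below there are a matrix $E$ and a finite subset of $\mathcal M_2$, with $s=\mathbf 1$ and $r=0$, for which it holds even if the controller knows the subset. In (i)–(iii), the subset has two elements and does not depend on $T$.*

*(i) For every randomized controller and $T\ge1$, some plant and some sequence satisfying Assumption 1 give $R_T\ge\sqrt T/101$ with probability at least $1/8$.*

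*(ii) For every deterministic controller and $T\ge1$, some plant and some sequence satisfying Assumption 1 give $R_T\ge T/3$ and $J_T=T\ge\frac32\sum_{t<T}\|w_t\|$. Both plants have $p_\star=\mathbf 1$.*

*(iii) Suppose $w_t\ge0$, with $\|w_t\|\le1$, may depend on $x_t$. For every randomized controller and $T\ge1$, some plant and disturbance policy give $R_T\ge T/4$ with probability at least $1/2$.*

*(iv) Let $n\ge2$. For every randomized controller, some plant with $n$ states gives $R_n\ge2^{n-1}$ with probability at least $2^{1-n}$, where $\|x_0\|=1$ and $w=0$.*

*Proof.* See Appendix B.4.

**Remark 3.** Part (i) shows that the exponent $1/2$ in (5.1) is optimal. Part (ii) shows that Corollary 1 requires randomization. Taking $\delta=2^{-n}$ in part (iv) shows that $\Gamma$ must be exponential in the dimension in any bound of the form (5.1).

## 6 Conclusion and future directions

For stabilizable positive systems with strictly positive linear cost and bounded oblivious inflows, ignorance of the plant and of the future costs only a square-root term. The controller achieves this by testing whether its own random decisions affect the Bellman residual, without identifying the system matrices.

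Three questions remain open.

1. Can the extreme hypotheses be replaced by a polynomial-time construction?
2. Does the result extend to fixed signed disturbances that preserve positivity?
3. What is the best dependence on $n$, $m$ and $g$? Our constants are large and have not been optimized.

## Appendix A. Auxiliary Lemmata and their proofs

Throughout, the plant is in $\mathcal M_g$ and $\beta:=1-1/g$. Note that $\ell(x,u)\ge p_\star^\top x/g$ for admissible pairs.

**Lemma 1.** *Under Assumption 1, $J_T^\ast\ge p_\star^\top(x_0+\sum_{t<T}w_t)-g^2$.*

*Proof.* For $\lambda\in[0,1]$, equation (2.2) gives
$$
\ell(x,u)+(1-\lambda)p_\star^\top(Ax+Bu)\ge\lambda\ell(x,u)+(1-\lambda)p_\star^\top x\ge(1-\beta\lambda)p_\star^\top x .
$$
Use $\lambda=\beta^{T-1-t}$ at time $t$ and sum. Every admissible input sequence then satisfies
$$
J_T\ge(1-\beta^T)p_\star^\top x_0+\sum_{t<T}(1-\beta^{T-1-t})p_\star^\top w_t .
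$$
The subtracted terms total at most $g\sum_{k\ge0}\beta^k=g^2$. ∎

**Lemma 2 (Concentration).** *Let $(\mathcal F_t)$ be a filtration and $L\ge1$ an integer. Let $U_t\in[-1,1]$ be $\mathcal F_{t+L}$-measurable, and let $\lambda\in(0,1]$ and $\Lambda>0$. With probability at least $1-4Le^{-\Lambda}$,*
$$
\Big|\sum_{t<T}\big(U_t-\mathbb E[U_t\mid\mathcal F_t]\big)\Big|\le\lambda\sum_{t<T}|U_t|+\frac{4L\Lambda}{\lambda}\qquad\text{for all }T.
$$

*Proof.* First let $L=1$ and $U_t\ge0$. Write $P_T=\sum_{t<T}U_t$ and $Q_T=\sum_{t<T}\mathbb E[U_t\mid\mathcal F_t]$. By convexity of the exponential,
$$
\exp\big(\lambda P_T-(e^\lambda-1)Q_T\big)\quad\text{and}\quad\exp\big((1-e^{-\lambda})Q_T-\lambda P_T\big)
$$
are supermartingales. By Ville's maximal inequality, both stay below $e^\Lambda$ with probability at least $1-2e^{-\Lambda}$. Since $\lambda/(e^\lambda-1)\ge1-\lambda$ and $\lambda/(1-e^{-\lambda})\le1+\lambda$, this gives $|P_T-Q_T|\le\lambda P_T+2\Lambda/\lambda$.

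In general, apply this to the positive and negative parts of $U_t$ on each residue class modulo $L$. ∎

**Lemma 3 (Counting).** *Let $S\ge1$ and $N=N_S$. There are no vectors $v_1,\dots,v_N\in\phi(\Theta)-\phi(\theta_\star)$ and $z_1,\dots,z_N\in\mathbb R^d$ with*
$$
\|z_k\|\le9gS,\qquad |v_k^\top z_k|\ge1,\qquad |v_k^\top z_j|\le(2N)^{-1/2}\quad(j<k).
$$

*Proof.* Suppose there are, and put $G_k=(8g^2d^2)^{-1}I+\sum_{j<k}z_jz_j^\top$. Since $\|v_k\|\le2gd$, we have $v_k^\top G_kv_k\le1$. Cauchy–Schwarz gives $z_k^\top G_k^{-1}z_k\ge1$, so $\det G_{k+1}\ge2\det G_k$. Hence
$$
2^N\le\frac{\det G_{N+1}}{\det G_1}\le\big(1+2N(18g^2dS)^2\big)^d,
$$
contrary to the definition of $N_S$. ∎

**Lemma 4 (Stability).** *Let $X:=32g^3b$. Under the conditions of Theorem 1(ii), the following hold for every outcome.*

*(a) There are fewer than $N_1$ alarms in total.*

*(b) At every step $t$ of an epoch, $\|x_t\|\le X$.*

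*(c) A recovery containing $k$ alarms is finite, and the sum of $\|x_t\|$ over its steps is at most $32g^2X(4g^2)^k$.*

*Proof.* (a) By (3.1), $|e_t(\theta_\star)|\le g$, so $\theta_\star$ satisfies all alarm constraints. To an alarm at time $t$ with hypothesis $\theta$, associate
$$
v=\phi(\theta)-\phi(\theta_\star),\qquad z=\frac{\zeta_t}{b-g+\|x_t\|/2}.
$$
Then $v^\top z>1$. Also $\|z\|\le9g$, because $\|\zeta_t\|\le(3g+3)\|x_t\|+1$.

Every hypothesis used later satisfies $|e_t(\cdot)|\le g$. Its vector $v'$ therefore obeys $|v'^\top z|\le2g/(b-g)=(2N_1)^{-1/2}$. Lemma 3 with $S=1$ proves (a).

(b) At a step with neither a switch nor an alarm, the current hypothesis satisfies
$$
p^\top x_{t+1}\le p^\top x_t-\tfrac12\|x_t\|+b\le\alpha\,p^\top x_t+b,\qquad \alpha:=1-\frac1{2g}. \tag{A.1}
$$
We claim that $p_i^\top x_t\le V:=8gb$ at each free time of the epoch, where $i$ is the current index. This holds initially, since $\|x_t\|\le4b$. It is preserved by (A.1) if there is no switch.

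A switch to $j$ gives $p_j^\top x_{t+1}\le g(3gV+1)\le4g^2V=X$. By (A.1), the bound $X$ persists through the locked steps. Since $H\ge4g^2$ and $g\ge2$,
$$
4g^2\alpha^{H-1}\le4g^2e^{-2g+1/4}\le\tfrac12 .
$$
Thus $p_j^\top x_{t+H}\le V/2+2gb\le V$, if the epoch lasts that long. This proves the claim and (b).

(c) Divide the recovery into stretches with a fixed hypothesis. There are at most $k+1$ of them. During a stretch $\|x_t\|>4b$, so by (A.1) each step without an alarm decreases $p^\top x_t$ by at least $\|x_t\|/4$.

A stretch starting at $x$ is therefore finite, and the state norms at its steps sum to at most $4g\|x\|$. It ends at a state of norm at most $3g^2\|x\|+1\le4g^2\|x\|$. By (b), the recovery starts at a state of norm at most $4gX$. Summing the geometric series proves (c). ∎

### A.1 Regret is controlled by the tested residuals

Fix an epoch of level $S$, and write $A_j:=A+BK_j\ge0$. We have $e_t(\theta)=\bar e_\theta(x_t,u_t)+p^\top w_t$, where
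$$
\bar e_\theta(x,u):=\ell(x,u)+p^\top(Ax+Bu-x)-a_\theta(x,u)
$$
is linear on $\mathbb R^{n+m}$. Let $\iota_l$ be the $l$th unit vector. The residuals along an impulse at input $l$, followed by the feedback $K_j$, are
$$
\varepsilon_{jl0}(\theta):=\bar e_\theta(0,\iota_l),\qquad
\varepsilon_{jlk}(\theta):=\bar e_\theta\big(A_j^{k-1}B\iota_l,\;K_jA_j^{k-1}B\iota_l\big)\quad(k\ge1).
$$
Define nonnegative vectors $c_i$ by
$$
c_i^\top:=\sum_{h,j,l}\ \sum_{k<2H}|\varepsilon_{jlk}(\theta_h)|\,\big|[K_i-K_j]_l\big| .
$$
Finally, let
$$
\Phi(z):=\sum_j\sum_{k<H}a_\star\big(A_j^kz,\,K_jA_j^kz\big).
$$
This is the combined regret of the $2m$ undisturbed trajectories from $z$. The next lemma bounds it using the trajectory of any one of the feedback laws.

**Lemma 5.** *Suppose $\theta_\star\in\mathcal C$ at the start of the epoch. For every index $i$ and every $z\ge0$,*
$$
\Phi(z)\le20m^2\sum_{k<2H}c_i^\top A_i^kz+\frac{2mg}{S}\Big(\|z\|+\sum_j\|A_j^{2H}z\|\Big).
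$$

*Proof.* Put $z_k^j=A_j^kz$ and $D=\sum_{k<2H}c_i^\top z_k^i$. For $0\le\tau\le2H$, define
$$
Q_h^j(\tau)=\sum_{k<\tau}a_h(z_k^j,K_jz_k^j),\qquad \Psi_h^j(\tau)=\sum_{k<\tau}\bar e_{\theta_h}(z_k^j,K_jz_k^j),
$$
$$
\rho(\tau)=\sum_{h,j}Q_h^j(\tau),\qquad M_\tau=\sum_j\|z_\tau^j\| .
$$
The function $\rho$ is nondecreasing, and $\Phi(z)\le\rho(H)$ by (3.2).

*Step 1: comparing feedback laws.* The trajectory under $K_i$ is the trajectory under $K_j$ with additional inputs $(K_i-K_j)z_k^i$. By superposition,
$$
\Psi_h^i(\tau)-\Psi_h^j(\tau)=\sum_{k+k'<\tau}\ \sum_l\varepsilon_{jlk'}(\theta_h)\,[K_i-K_j]_l\,z_k^i .
$$
Its absolute value is at most $D$. Hence $|\Psi_h^j(\tau)-\Psi_h^{j'}(\tau)|\le2D$ for all $h,j,j'$.

*Step 2: comparing hypotheses.* Telescoping gives
$$
\Psi_h^j(\tau)=\sum_{k<\tau}\ell(z_k^j,K_jz_k^j)+p_h^\top(z_\tau^j-z)-Q_h^j(\tau).
$$
Since $Q_j^j=Q_h^h=0$, we obtain, with the argument $\tau$ omitted,
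$$
(\Psi_h^j-\Psi_h^h)+(\Psi_j^h-\Psi_j^j)=(p_h-p_j)^\top(z_\tau^j-z_\tau^h)-Q_h^j-Q_j^h .
$$
The true costs have cancelled. By Step 1,
$$
Q_h^j+Q_j^h\le g\big(\|z_\tau^j\|+\|z_\tau^h\|\big)+4D .
$$
Summing over ordered pairs yields
$$
\rho(\tau)\le2mgM_\tau+8m^2D. \tag{A.2}
$$

*Step 3: reducing the terminal term.* The matrices $A_j$ need not be stable, so we use the true Bellman equation. By (2.2),
$$
p_\star^\top z_{k+1}^j\le\beta\,p_\star^\top z_k^j+a_\star(z_k^j,K_jz_k^j).
$$
Together with (3.2), this gives
$$
M_\tau\le2mg\beta^\tau\|z\|+\sum_{k<\tau}\beta^{\tau-1-k}\big(\rho(k+1)-\rho(k)\big).
$$
Let $\kappa=4mg^2$, so that $H=\kappa\log_2S$ and $\beta^H\le1/S$. For $H\le\tau_0\le2H-\kappa$, it follows that
$$
\sum_{\tau=\tau_0+1}^{\tau_0+\kappa}M_\tau\le\frac{2mg^2\|z\|}{S}+g\,\rho(\tau_0+\kappa).
$$
Average (A.2) over the same range and use monotonicity of $\rho$:
$$
\rho(\tau_0)\le\tfrac12\rho(\tau_0+\kappa)+\frac{mg\|z\|}{S}+8m^2D .
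$$
Iterating $\log_2S$ times gives
$$
\rho(H)\le\frac{\rho(2H)}S+\frac{2mg\|z\|}{S}+16m^2D .
$$
Now apply (A.2) at $\tau=2H$ and use $S\ge2$. ∎

### A.2 The regret of one epoch

Write $F\lesssim G$ if $F\le(dg\log(S/\delta))^{c_0}G$ for an absolute constant $c_0$. Thus $H,\Lambda,N_S,X\lesssim1$ and $\eta'\lesssim\sqrt S$.

**Lemma 6.** *Suppose Assumption 1 holds. Condition on the history up to the start of an epoch of level $S$, at which $\theta_\star\in\mathcal C$. With probability at least $1-\delta/(2N_SS)$:*

*(a) all history variables satisfy $|Z(\theta_\star)|\le\eta$ after every step of the epoch;*

*(b) the regret incurred in the epoch is $\lesssim\sqrt S$.*

*Proof.* Number the steps of the epoch by $0\le t<T_e$, where $T_e\le\infty$. For the analysis, continue the switching schedule forever, ignoring the stopping rules. This extended run agrees with the actual one during the epoch.

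Let $\mathcal F_t$ be generated by the draws before time $t$. The state $x_t$, the current index $i_t$, and whether $t$ is free are all $\mathcal F_t$-measurable.

*Step 1: continuations.* Put $L=3H$. A *simple continuation* from $t$ is a possible outcome of the next $L$ steps of the schedule with at most one switch. Each has conditional probability at least
$$
P_\ast:=\frac{(1-1/H)^{3H}}{4m^2H}\ge\frac1{256m^2H}.
$$
Let $\hat\mu_t=\max_{0\le k\le L}\|x_{t+k}\|$, and let $\mu_t$ be the largest value of $\hat\mu_t$ over the simple continuations. Since $w$ is fixed, $\mu_t$ is $\mathcal F_t$-measurable. Call $t$ *calm* if $\mu_t\le X$. Also set
$$
\chi_t=1\{t\text{ free}\}\min\{1,c_{i_t}^\top x_t\}.
$$

Two continuations that differ only in $\xi_t$ differ by an impulse at one input, and they receive the same disturbances. Therefore
$$
\mathbb E\big[Y_t^{ijlk}(\theta)\mid\mathcal F_t\big]=1\{t\text{ free},\ i_t=i\}\;P_k\,\varepsilon_{jlk}(\theta)\,[K_i-K_j]_l\,x_t, \tag{A.3}
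$$
where $P_k=(1-1/H)^{\max\{0,k-H+1\}}/(4m^2H)\ge P_\ast$.

This mean vanishes for $\theta_\star$, since $\bar e_{\theta_\star}=0$. Moreover, $[K_i-K_j]_l$ is either zero or $\pm2[E]_l$, and $x_t\ge0$. For fixed $i,j,l,k,\theta$, the nonzero means in (A.3) thus all have the same sign and cannot cancel over time.

*Step 2: concentration.* By (2.3),
$$
|e_t(\theta)|\le6g\|x_t\|+g\|x_{t+1}\|. \tag{A.4}
$$
Consider the sequences
$$
Y_t^{ijlk}(\theta_\star),\qquad 1\{t\text{ calm}\}\,Y_t^{ijlk}(\theta_h),\qquad 1\{\hat\mu_t>X\},\qquad \min\{X,\hat\mu_t\},\qquad \sum_{k<L}\chi_{t+k}.
$$
They are $\mathcal F_{t+L}$-measurable, with absolute values at most $g$, $7gX$, $1$, $X$ and $L$, respectively. For the second bound, note that if $Y_t^{ijlk}\ne0$, then the run follows a simple continuation through step $t+k$.

There are $8m^3H(2m+1)+3\le25m^4H$ sequences. Divide each by its bound and apply Lemma 2 with $\lambda=S^{-1/2}$. The total failure probability is at most
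$$
300m^4H^2e^{-\Lambda}=\frac{\delta}{2N_SS}.
$$
From now on, assume that none of these inequalities fails.

The stopping rule gives $\sum_{t<T_e}\|x_t\|\le S$. Since $0\le w_t\le x_{t+1}$, also $\sum_{t<T_e}\|w_t\|\le S+1$. By (3.1) and Lemma 2,
$$
|Z(\theta_\star)|\le g\,\frac{S+1}{\sqrt S}+12gH\Lambda\sqrt S\le\eta .
$$
This proves (a).

*Step 3: consequences of not stopping.* Fix a finite $T$ with $T+L<T_e$. All sums over $t$ below run over $t<T$. For these times, $\hat\mu_t\le X$ by Lemma 4, and $\sum_t\hat\mu_t\le(L+1)S$.

We use the following consequence of Step 2. If the absolute values of one of the listed sequences sum to $\lesssim S$, then its sum differs from the sum of its conditional means by $\lesssim\sqrt S$.

The third sequence has sum zero, and conditional mean at least $P_\ast$ at each time that is not calm. The fourth has conditional mean at least $P_\ast\mu_t$ at calm times. Hence
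$$
\#\{t<T:\ t\text{ not calm}\}\lesssim\sqrt S,\qquad \sum_{t\text{ calm}}\mu_t\lesssim S. \tag{A.5}
$$

The sum $\sum_tY_t^{ijlk}(\theta_h)$ is a value taken by a history variable before the last step of the epoch. Its absolute value is therefore at most $\eta'$. By (A.4) and (A.5), deleting the times that are not calm changes it by $\lesssim\sqrt S$. By (A.4), the absolute values of its terms sum to at most $7gS$. Using the second sequence and the constant sign in (A.3), we obtain
$$
\sum_{t\text{ calm, free},\ i_t=i}|\varepsilon_{jlk}(\theta_h)|\,\big|[K_i-K_j]_l\big|\,x_t\lesssim\sqrt S .
$$
Sum over $h,i,j,l,k$ and use (A.5) again. This gives $\sum_t\chi_t\lesssim\sqrt S$. The fifth sequence therefore has sum at most $L(\sum_t\chi_t+L)\lesssim\sqrt S$.

For a free time $t$ with index $i$, define the continuation without a switch by
$$
\hat x_0=x_t,\qquad \hat x_{k+1}=A_i\hat x_k+w_{t+k},
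$$
and put $G_t=\sum_{k<L}c_i^\top\hat x_k$. The fifth sequence has conditional mean at least $P_\ast\min\{1,G_t\}$. Consequently,
$$
\sum_{t\text{ free}}\min\{1,G_t\}\lesssim\sqrt S. \tag{A.6}
$$

*Step 4: regret between free times.* Let $\Delta_t$ be the regret from the free time $t<T$ up to, but excluding, the next free time. We claim that
$$
\Delta_t\le2\sum_{\tau<H}\Phi(\hat x_\tau). \tag{A.7}
$$
Without a switch, $\Delta_t\le\Phi(\hat x_0)$.

Suppose there is a switch to $j$, and let $K'$ be the gain used at time $t$. The complementary gain $K''=K_i+K_j-K'$ satisfies $|K''|=E$. Thus $A+BK''\ge0$ and $a_\star(x_t,K''x_t)\ge0$. By linearity,
$$
A+BK'\le A_i+A_j,\qquad a_\star(x_t,K'x_t)\le a_\star(x_t,K_ix_t)+a_\star(x_t,K_jx_t).
$$
In particular, $x_{t+1}\le A_j\hat x_0+\hat x_1$. Since $w_{t+\tau-1}\le\hat x_\tau$, induction gives
$$
x_{t+k}\le\sum_{\tau=0}^kA_j^{k-\tau}\hat x_\tau\qquad(1\le k<H).
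$$
The map $z\mapsto a_\star(z,K_jz)$ is linear and nonnegative on $\mathbb R_+^n$, so (A.7) follows.

Now apply Lemma 5 to each $\hat x_\tau$. Because $w\ge0$, we have $A_i^k\hat x_\tau\le\hat x_{\tau+k}$. Likewise, $A_j^{2H}\hat x_\tau$ is dominated by a state on the simple continuation that switches to $j$ at time $t+\tau$ with $\xi=-1$. Its norm is thus at most $\mu_t$, as is that of $\hat x_\tau$. Hence $\Delta_t\lesssim G_t+\mu_t/S$.

We also have $\Delta_t\le2gXH\lesssim1$. Combining the two bounds,
$$
\Delta_t\lesssim\min\{1,G_t\}+1\{t\text{ calm}\}\frac{\mu_t}{S}+1\{t\text{ not calm}\}.
$$
By (A.5) and (A.6), the regret before time $T$ is $\lesssim\sqrt S$. If $T_e=\infty$, let $T\to\infty$. Otherwise, this covers all but at most $L+1$ steps of the epoch, and each of those contributes at most $2gX$. This proves (b). ∎

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 1

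Let $\Gamma_0=64g^3X(4g^2)^{N_1}$. Since $N_1=O(d\log(dg))$, we have $2\Gamma_0\le\Gamma$ for a suitable $c$. Part (ii) follows from Lemma 4.

For part (i), consider the first $2N_S$ epochs of each level $S$. By a union bound, with probability at least $1-\sum_S\delta/S=1-\delta$, the conclusions of Lemma 6 hold for all of these epochs that start with $\theta_\star\in\mathcal C$. We work on this event.

*Number of epochs.* As long as no level has had more than $2N_S$ epochs, induction and Lemma 6(a) show that $\theta_\star$ remains in $\mathcal C$. In particular, no cuts are dropped.

Consider a cut at level $S$, caused by $\theta_h$. Write its history variable as $Z(\theta)=Z^0+\phi(\theta)^\top Z^1$, and set
$$
v=\phi(\theta_h)-\phi(\theta_\star),\qquad z=\frac{Z^1}{\eta'-\eta}.
$$
Each step of the epoch contributes at most once to $Z^1$, and $\eta'-\eta\ge1$. Summing over the epoch gives
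$$
\|z\|\le\sum_t\big(\|x_{t+1}\|+3\|x_t\|\big)\le4S+3gS+1\le9gS .
$$
Also $|v^\top z|>1$. The vector $v'$ of any later hypothesis satisfies
$$
|v'^\top z|\le\frac{2\eta}{\eta'-\eta}=(2N_S)^{-1/2}.
$$
By Lemma 3, there are at most $N_S-1$ cuts at level $S$.

There are at most $N_1-1$ alarms, and the third stopping rule increases the level. Each level therefore has at most $N_S+N_1-1<2N_S$ epochs. The limit in the union bound is never exceeded, so Lemma 6 applies to every epoch.

*Total regret.* By Lemma 4 and (2.3), recoveries containing alarms contribute at most $\Gamma_0$ in total. Here we use $\sum_i(4g^2)^{k_i}\le(4g^2)^{\sum_ik_i}$ for $k_i\ge1$. Every other recovery follows an epoch and contributes at most $64g^3X$.

Put $Y=1+gW_T+R_T$. By (2.3) and (2.4), $\sum_{t<T}\|x_t\|\le gW_T+R_T$. All epochs begun before $T$ therefore have level at most $2Y$. Summing over the levels gives
$$
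R_T\le\Gamma_0+\big(dg\log(2Y/\delta)\big)^{c_1}\sqrt Y \tag{B.1}
$$
for an absolute constant $c_1$.

If $R_T\le2\Gamma_0$, then (5.1) holds. If $R_T\le1+gW_T$, then $Y\le2(1+gW_T)$, and (5.1) follows from (B.1). In the remaining case, $Y\le2R_T$, and (B.1) gives
$$
R_T\le8\big(dg\log(4R_T/\delta)\big)^{2c_1}.
$$
This forces $R_T\le(dg\log(2/\delta))^{c}$ for a suitable absolute $c$. Thus (5.1) holds in all cases. The bound on $J_T-J_T^\ast$ follows from (2.5). ∎

### B.2 Proof of Corollary 1

Let $\epsilon>0$ be the least entry of $\gamma-p_\star$. By (2.4),
$$
J_T-\gamma^\top\sum_{t<T}w_t\le g+\epsilon-\epsilon W_T+R_T .
$$
After substituting (5.1), the right side is bounded above over $W_T\ge0$.

If entry $k$ of $\gamma$ is below that of $p_\star$, let every $w_t$ be the $k$th unit vector. By Lemma 1, the left side tends to infinity for every admissible input sequence. ∎

### B.3 Proof of Theorem 2

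Run stages $k=2,3,\dots$. At the start of stage $k$, let $\omega_k$ be the larger of $k$ and the current state norm. Restart Algorithm 1 with $g=k^2$ and $\delta=2^{-k}$, using the scaled variables $x/\omega_k$, $u/\omega_k$ and $k\ell/\omega_k$. End the stage after its first step $t$ for which $\sum_{\tau\le t}\|x_\tau\|>\exp(\exp(k^2))$, in the original units.

Define $R_T$ using a solution of (2.1) for the original plant. If some stage never ends, then $\sum_t\|x_t\|<\infty$, and $R_T$ is bounded.

For all sufficiently large $k$, the scaled plant $(A,B,ks,kr)$ lies in $\mathcal M_{k^2}$. Conditional on the history at the start of the stage, Assumption 1 also holds. Let $\Gamma_k$ be the constant of Theorem 1 in stage $k$. Part (ii) of that theorem gives $\omega_{k+1}\le\max\{k+1,\Gamma_k\omega_k\}$. For fixed dimensions, $\log\Gamma_k=O(\log^2k)$, so $\log\omega_k=O(k\log^2k)$. By Borel–Cantelli, almost surely only finitely many stages violate (5.1).

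Suppose all stages end, and put $Y=\sum_{t<T}\|x_t\|$. If step $T-1$ is in stage $k+1$, then $\log Y>\exp(k^2)$. For large $T$, the number of stages and all the constants $\omega_j,\Gamma_j$ used so far are therefore at most $\log Y$. The scaled inflow of each stage is at most $1+W_T$. Adding the stage bounds gives
$$
R_T\le C+\log^{c'}(Y+W_T)\sqrt{1+W_T},
$$
where $c'$ is absolute and $C$ is almost surely finite.

By (2.4), $Y$ is at most a constant times $W_T+R_T$. Solving as in Appendix B.1 yields
$$
R_T=O\big(\sqrt{1+W_T}\,\log^{c'}(2+W_T)\big).
$$
After a fixed rescaling, (2.5) transfers this bound to $J_T-J_T^\ast$, and Lemma 1 shows that $J_T^\ast$ grows at least linearly in $W_T$. ∎

### B.4 Proof of Theorem 3

In all the examples, $\ell_t=\|x_t\|$, so the costs reveal nothing beyond the states.

*(i)* For $\sigma=\pm1$, let
$$
x_{1,t+1}=w_{1,t},\qquad x_{2,t+1}=x_{1,t}+\sigma u_t+w_{2,t},\qquad |u_t|\le x_{1,t}.
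$$
Then $p_\star=\mathbf 1$, $q_\star=\sigma$ and $a_\star=x_1+\sigma u$.

Put $\epsilon=1/(8\pi\sqrt T)$, $x_0=(\epsilon,0)$ and $w_{1,t}=\epsilon$. Draw the $w_{2,t}$ independently with density $f(v)=4\sin^2(2\pi v)$ on $[0,1/2]$. The function $\sqrt f$, extended by zero, is absolutely continuous and satisfies $\int((\sqrt f)')^2=4\pi^2$. Hence
$$
\int\sqrt{f(v)f(v-y)}\,dv=1-\tfrac12\int\big(\sqrt{f(v)}-\sqrt{f(v-y)}\big)^2dv\ge1-2\pi^2y^2 .
$$

Fix the controller's random seed. Given any history, the next-state densities for the two signs differ by a shift of at most $2\epsilon$. Integrating successively, the Hellinger affinity of the two trajectory laws up to time $T$ is at least $(1-8\pi^2\epsilon^2)^T\ge7/8$. Their total variation distance is therefore at most $\sqrt{1-(7/8)^2}<1/2$.

It follows that $\mathbb E_-u_t-\mathbb E_+u_t\le\epsilon$, and so $\mathbb E_+R_T+\mathbb E_-R_T\ge\epsilon T$. Averaging over the seed, some sign and some fixed realization of $w$ give $\mathbb ER_T\ge\epsilon T/2$. Since $R_T\le2\epsilon T$, we have
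$$
R_T\ge\frac{\epsilon T}4\ge\frac{\sqrt T}{101}
$$
with probability at least $1/8$.

*(ii)* Use the same two plants. Let $u_t$ be the inputs that the controller produces when it observes $x_t=(1/3,2/3)$ at all times. Choose $\sigma$ with $\sigma\sum_{t<T}u_t\ge0$.

The fixed sequence $w_t=(1/3,\,1/3-\sigma u_t)$, with $x_0=(1/3,2/3)$, satisfies Assumption 1 and generates exactly these observations. Then $R_T\ge T/3$, $J_T=T$ and $\sum_{t<T}\|w_t\|\le2T/3$.

*(iii)* With $|u|\le x_1$, consider the undisturbed dynamics
$$
x_1^+=0,\qquad x_2^+=\tfrac12(x_1+u),\qquad x_3^+=\tfrac12(x_1-u),
$$
with $x_4^+=x_2$ in the first plant and $x_4^+=x_3$ in the second. The solutions of (2.1) are $p_\star=(2,2,1,1)$, $q_\star=1/2$ and $p_\star=(2,1,2,1)$, $q_\star=-1/2$.

Start at $x_0=(1/2,0,0,0)$. Use $w_t=(1/2,0,0,x_{3,t})$ for the first plant and $w_t=(1/2,0,0,x_{2,t})$ for the second. Both have norm at most one. For every seed, the two trajectories coincide and the two regrets sum to $T/2$. One plant therefore has $R_T\ge T/4$ with probability at least $1/2$.

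*(iv)* For $\sigma\in\{-1,1\}^{n-1}$, let
$$
x_1^+=0,\qquad x_{k+1}^+=2(x_k+\sigma_ku_k),\qquad |u_k|\le x_k\qquad(1\le k<n).
$$
Here $p_\star=\mathbf 1$ and $q_\star=2\sigma$. Start at the first unit vector and draw $\sigma$ uniformly.

At time $k-1$, only coordinate $k$ can be nonzero, and the history is independent of $\sigma_k$. With conditional probability at least $1/2$, we have $\sigma_ku_k\ge0$, in which case the state norm at least doubles. Thus $\|x_{n-1}\|\ge2^{n-1}$ with probability at least $2^{1-n}$, and the same holds for some fixed $\sigma$. Finally, (2.4) gives $R_n=\sum_{t=1}^{n-1}\|x_t\|$. ∎
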